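# The Exact Minimax Risk of Real-Time Regression Smoothers with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider equally spaced regression with stationary Gaussian errors and a regression function in a Sobolev ball of integer order $s$. An estimator works in real time if its value at each design point uses no later observation. We find the exact asymptotic minimax average squared error of such estimators, under a scaling condition on the error spectrum and a condition on the start-up cost. These conditions cover short memory, long memory and AR(1) errors near the unit root. With short memory, working in real time costs a factor $2(s+1)$ in sample size. Near the unit root we obtain the risk and the optimal filter in closed form. For a retrospective minimax smoother, correlation affects only the bandwidth. In real time, long memory and near unit roots also change the optimal shape of the filter. Finally, we construct feasible real-time estimators that attain the exact constant knowing only an upper bound for $s$ and the type of error model. One covers fixed short or long memory spectra with a power law expansion at the origin. The other covers AR(1) errors that approach the unit root at a polynomial rate, when $s\ge2$.

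**Key Words:** Nonparametric estimators; autoregressive process; long memory; one-sided filters; Pinsker constant; adaptation.

**AMS subject classification:** 62G08, 62C20, 62M20.

## 1 Introduction

Two of the main reasons for using local polynomial smoothers are their minimax efficiency and their behavior at the ends of the design interval; see Fan (1993) and Cheng et al. (1997). Both properties were established for independent errors. When the errors are correlated, one would like to know whether the correlation can be used to build a better smoother.

Vilar Fernández and Francisco Fernández (2002) studied this question for a fixed design with AR(1) errors. They prewhitened the model before the local fit and proved that, at interior points and for a fixed coefficient $\rho$, the limit distribution does not change. Their simulations nevertheless showed a gain for $\rho$ near one. For random designs, Xiao et al. (2003) obtained a first order gain. Data-driven smoothers under dependence have been studied by Krivobokova et al. (2018) and Caron Parte et al. (2026), among others.

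Let us consider the model
$$Y_t=m(t/n)+\varepsilon_t,\qquad 1\le t\le n, \tag{1.1}$$
where $\{\varepsilon_t\}$ is stationary with mean zero and, for an integer $s\ge1$ and $L>0$, the function $m$ belongs to
$$W(s,L)=\Big\{m:\ m^{(s-1)}\text{ is absolutely continuous},\ \int_0^1 (m^{(s)})^2\le L^2\Big\}.$$
We write $m_t=m(t/n)$ and use the risk $R(\hat m,m)=n^{-1}\sum_t E(\hat m_t-m_t)^2$. An estimator is *real-time* if $\hat m_t$ depends only on $Y_1,\dots,Y_t$. This is the situation of anyone who monitors a trend, for whom every point is a boundary point. Let $R_n^+$ be the minimax risk over $W(s,L)$ among all real-time estimators, linear or not. Let $R_n$ be the retrospective minimax risk, in which all estimators are allowed.

For independent errors, the exact asymptotics of $R_n$ are due to Pinsker (1980) and Nussbaum (1985), and sharp adaptation goes back to Efromovich and Pinsker (1984). For real-time regression, Khasminskii and Liptser (2002) and Baby and Wang (2019) obtained rates of convergence.

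The closest exact results come from filtering theory. Least favorable stationary signals were used for one-sided problems by Golubev and Pinsker (1983, 1984) and Vastola and Poor (1984). Formulas for the Wiener filtering error of a given stationary signal are due to Yovits and Jackson (1955) for white noise and to Snyders (1972) for simple rational noise spectra. The white noise constant below can be anticipated from the first formula, or from Duncan (1970) and No and Weissman (2014), by water-filling. Our main contributions concern correlated errors and adaptation.

1. For Gaussian errors satisfying A.1–A.3 below, $R_n^+$ is asymptotic to the value of an extremal problem for bounded analytic functions (Theorem 3.1).
2. We solve this problem for short memory errors and for AR(1) errors near the unit root (Theorem 3.2). Under long memory or near the unit root, no choice of bandwidth makes the filter for independent errors optimal (Corollary 3.1). For the retrospective problem, a change of bandwidth is always enough under A.1–A.3.
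3. Under A.4, or under A.5 with $s\ge2$, the exact constant is attained in real time without knowing $s$, $L$ or the error parameters, given an upper bound for $s$ (Theorem 3.3).

Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates some of the constants, and Section 5 contains the proofs.

## 2 Definition of the estimators

The letter $z$ denotes the backshift operator, and also the point $e^{-i\lambda}$, $|\lambda|\le\pi$, when a filter is evaluated. We write $\nabla=1-z$, and $\|Q\|$ for the maximum of $|Q|$ on the unit circle. Fix an integer $q\ge s$.

We first define linear estimators. A *shape* is a quadruple $a=(k,\eta,\gamma,Q)$, where $k\in\{1,\dots,q\}$, the numbers $\eta,\gamma\in(0,1)$ are rational, and $Q$ is a polynomial with rational coefficients that is divisible by $(1-z)^q$. There are countably many shapes. Let
$$A_w=w^{-1}(1+z+\dots+z^{w-1}),\qquad \psi_w=A_w^{q+2}.$$
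For an integer bandwidth $N$, measured in observations, put
$$\varphi=1-\big(1-\psi_{\lceil\eta^2N\rceil}\big)\big(1-\psi_{\lceil\eta N\rceil}\big)^q,\qquad H=\varphi(z)\Big\{1-N^k(1-z)^kQ\big(z^{\lceil\gamma N\rceil}\big)\Big\}. \tag{2.1}$$
For $t>\deg H$, set $\hat m_t^{a,N}=(HY)_t$. For $t\le\deg H$, let $\hat m^{a,N}_t$ be the *start-up fit* with window $w=\min(t,\lceil\eta N\rceil)$. This is the value at $t$ of the least squares polynomial of degree $q-1$ fitted to the last $w$ observations, or $Y_t$ if $w\le q$.

We check in Section 5 that each shape has a constant $C_a\ge\eta^{-2}$ such that, for $N\ge C_a$,
$$\deg H\le C_aN,\qquad |H|\le \frac{C_a}{(1+N|\lambda|)^{2}},\qquad |1-H|\le C_a\min(1,N|1-z|)^q. \tag{2.2}$$

The feasible estimator mixes these linear estimators. Put $l=\log n$ and fix an enumeration $a_1,a_2,\dots$ of the shapes. The *candidates* are the estimators $\hat m^{a_i,N}$ with $i\le l$, $C_{a_i}\le l$, and $N$ a power of two in $[e^{\sqrt l},ne^{-\sqrt l}]$. For large $n$ their number $J$ satisfies $1\le J\le2l^2$. Denote them by $\hat m^1,\dots,\hat m^J$, with filters $H_j$ and bandwidths $N_1\le\dots\le N_J$.

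A pilot estimate $\hat f$ of the error spectral density is computed from the first $n_0$ observations, in one of two ways. Both use quadratic variations, as in Istas and Lang (1997).

*Pilot I (short or long memory).* Let $n_0=\lceil\sqrt n\rceil$, and let $T_w$ be the average of $\{((1-z^w)^qA_wY)_t\}^2$ over $(q+1)w\le t\le n_0$. With $w=\lceil n^{1/4}\rceil$, let $\hat d$ be the point of $[0,\frac12-\frac1l]$ nearest to $\frac12\{1+\log_2(T_{2w}/T_w)\}$. Set
$$\hat f(\lambda)=\frac{T_w\,w^{1-2\hat d}}{\kappa(\hat d)}|\lambda|^{-2\hat d},\qquad \kappa(d)=\frac1{2\pi}\int_{\mathbb R}\frac{|2\sin(u/2)|^{2q+2}}{|u|^{2+2d}}\,du.$$
For $t\le n_0$, the output $\hat m^F_t$ is the start-up fit with window $t$.

*Pilot II (AR(1) near the unit root, $q\ge2$).* Let $n_0=\lceil n/l\rceil$, and let $T_w$ be the average of $\{((1-z^w)^qY)_t\}^2$ over $qw<t\le n_0$. Take the smallest power of two $w$ for which $\varrho_w=1-T_{2w}/(2T_w)$ exceeds $e^{-\sqrt l}$. Set
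$$\hat\theta=\frac1w\Big(\frac{\kappa_1\varrho_w}{3\kappa_2}\Big)^{1/2},\qquad \hat\sigma^2=\frac{T_w}{\kappa_1w\hat\theta},\qquad \kappa_i=\frac1\pi\int_{\mathbb R}\frac{|2\sin(u/2)|^{2q}}{u^{2i}}\,du.$$
Let $\hat f$ be the AR(1) spectral density with coefficient $e^{-\hat\theta}$ and marginal variance $\hat\sigma^2$, or $\hat f=1$ if no such $w$ exists. For $t\le n_0$, the output is $\hat m^F_t=Y_t$.

With either pilot, define
$$\hat V_j=n\int_{-\pi}^{\pi}\frac{\hat f(\lambda)\,d\lambda}{1+N_j^2\lambda^2},\qquad \hat\chi_j=\frac1{2\pi}\int_{-\pi}^{\pi}H_j\hat f\,d\lambda,\qquad \hat\Lambda_t(j)=\sum_{u\le t}(Y_u-\hat m^j_u)^2+2t\hat\chi_j .$$
The set $\mathcal A_t$ of *active* candidates consists of those $j$ for which
$$\sum_{u\le t}(\hat m_u^j-\hat m_u^i)^2\le l^5\hat V_i\quad\text{for all } i<j. \tag{2.3}$$
It contains $1$ and decreases with $t$.

For a nonempty set $\mathcal A$ and $x\in\mathbb R^J$, define a nested soft minimum $\Phi_{\mathcal A}(x)$ as follows. Start from $\Phi=+\infty$, run through $j\in\mathcal A$ in decreasing order, and update
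$$\Phi\ \leftarrow\ -\Theta_j\log\Big(e^{-(x_j+\hat V_j/l)/\Theta_j}+e^{-\Phi/\Theta_j}\Big),\qquad \Theta_j=\hat V_j/l^3. \tag{2.4}$$
The gradient of $\Phi_{\mathcal A}$ is a probability vector. For $t>n_0$, the feasible estimator is
$$\hat m_t^F=\sum_j\hat\pi_t(j)\,\hat m_t^j,\qquad \hat\pi_t=\operatorname{grad}\Phi_{\mathcal A_t}(\hat\Lambda_t). \tag{2.5}$$
It is a real-time estimator.

Rule (2.3) follows the idea of Lepski (1990). Exponential weighting of unbiased risk estimates is as in Leung and Barron (2006), and scale-dependent learning rates appear in Foster et al. (2017). The nesting in (2.4) makes the weights stable, in ratio, under errors whose size differs from one candidate to another. This stability takes the place of the martingale arguments available for independent errors.

## 3 Asymptotic analysis

We use the following assumptions, in which $s$ and $L$ are fixed.

**A.1.** The errors are Gaussian, with $\operatorname{Cov}(\varepsilon_t,\varepsilon_{t+k})=(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}f_n(\lambda)\,d\lambda$.

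**A.2.** There are integers $N=N(n)\to\infty$ with $N/n\to0$, and a function $g$ with $0<\int g(\omega)(1+\omega^2)^{-1}d\omega<\infty$, such that
$$\int_{\mathbb R}\frac{|g_n-g|}{1+\omega^2}\,d\omega\to0,\qquad\text{where}\quad g_n(\omega)=\frac{f_n(\omega/N)}{Nv_n}1_{\{|\omega|\le\pi N\}},\quad v_n=L^2\Big(\frac Nn\Big)^{2s}.$$

**A.3.** $\sum_{w=1}^N\tau(w)=o(nv_n)$, where $\tau(w)=\int_{-\pi}^\pi f_n(\lambda)(1+w^2\lambda^2)^{-1}d\lambda$.

The function $g$ is the error spectrum seen at the scale of the bandwidth. Assumption A.3 says that the first few estimates, which use very little data, do not dominate the risk.

**Example 1.** Let $f_n=f$ be fixed, with $f(\lambda)\sim G|\lambda|^{-2d}$ as $\lambda\to0$, where $G>0$ and $-1/(4s-2)<d<1/2$. Take $N\sim(Gn^{2s}/L^2)^{1/(2s+1-2d)}$. Then
$$g(\omega)=|\omega|^{-2d},\qquad v_n\sim L^2\big(Gn^{2d-1}/L^2\big)^{2s/(2s+1-2d)}.$$
Assumption A.2 holds because frequencies $|\lambda|>\delta$ contribute $O(N^{-1-2d})$ for each $\delta>0$. Assumption A.3 follows from $\tau(w)\asymp w^{2d-1}$; the lower bound on $d$ is the condition $nv_n\to\infty$. For AR(1) errors with fixed coefficient $\rho$ and variance $\sigma^2$, we have $d=0$ and $G=\sigma^2(1+\rho)/(1-\rho)$.

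**Example 2.** Let the errors be AR(1) with marginal variance $\sigma_n^2$ and coefficient $\rho_n\to1$, where
$$n(1-\rho_n)\to\infty,\qquad \frac{L^2}{\sigma_n^2\{n(1-\rho_n)\}^{2s}}\to\zeta\in(0,\infty).$$
In this regime the correlation length and the bandwidth are comparable. Take $N\sim1/(1-\rho_n)$. Then $v_n\sim\zeta\sigma_n^2$, and A.2 holds with $g(\omega)=2/\{\zeta(1+\omega^2)\}$ by dominated convergence. Assumption A.3 follows from $\tau(w)\le2\pi\sigma_n^2$.

For a bounded function $B$ on the imaginary axis with $B(-i\omega)=\overline{B(i\omega)}$, let
$$\mathcal J_g(B)=\|B\|_\infty^2+\frac1{2\pi}\int_{\mathbb R}\big|1-(i\omega)^sB(i\omega)\big|^2g(\omega)\,d\omega. \tag{3.1}$$
The two terms are the worst squared bias and the variance of the filter with transfer function $1-(i\omega)^sB$. Let $\mathcal C(g)$ be the infimum of $\mathcal J_g$ over all such $B$. Let $\mathcal C^+(g)$ be the infimum over those in $H^\infty$, that is, over boundary values of bounded analytic functions on $\operatorname{Re}p>0$.

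For a given value of $\|B\|_\infty$, pointwise minimization gives Pinsker's formula
$$\mathcal C(g)=\inf_{\Omega>0}\Big\{\Omega^{-2s}+\frac1{2\pi}\int\big(1-|\omega/\Omega|^s\big)_+^2\,g(\omega)\,d\omega\Big\}. \tag{3.2}$$
This formula and the choice $B=(1+p)^{-s}$ show that $0<\mathcal C(g)\le \mathcal C^+(g)<\infty$.

**Proposition 3.1.** *Under A.1–A.3, for every $\delta>0$ there is a shape $a$ such that*
$$\limsup_{n\to\infty}\ v_n^{-1}\sup_{m\in W(s,L)}R(\hat m^{a,N},m)\le \mathcal C^+(g)+\delta .$$
*Moreover, $\limsup R_n/v_n\le \mathcal C(g)$.*

Only the covariances of the errors are used in this proposition. Normality is needed for the next one.

**Proposition 3.2.** *Under A.1–A.3, $\liminf R_n^+/v_n\ge \mathcal C^+(g)$ and $\liminf R_n/v_n\ge \mathcal C(g)$.*

Together they give the exact risks.

**Theorem 3.1.** *Under A.1–A.3,*
$$R_n^+\sim \mathcal C^+(g)\,v_n,\qquad R_n\sim \mathcal C(g)\,v_n .$$

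By (3.2), the optimal retrospective transfer function has the form $(1-|\omega/\Omega|^s)_+$ whatever $g$ is. So once the bandwidth is tuned, no further use of the correlation improves the retrospective minimax constant, even near the unit root.

To describe the real-time solution, let
$$\operatorname{Ti}(x)=\int_0^x\frac{\arctan u}{u}\,du,\qquad Z(x)=\frac2\pi\int_0^x\frac{x^{2s}-u^{2s}}{1+u^2}\,du,$$
and, for $\operatorname{Re}p>0$,
$$S_\Omega(p)=\exp\Big\{-\frac{2s}\pi\operatorname{Ti}(\Omega/p)\Big\},\qquad B_\Omega(p)=p^{-s}S_\Omega(p). \tag{3.3}$$
The function $Z$ increases from $0$ to $\infty$. The function $S_\Omega$ is the outer, or minimum phase, function with modulus $\min(1,|\omega/\Omega|^s)$. This is the modulus of Pinsker's residual filter.

**Proposition 3.3.** *(a) Let $g(\omega)=2\theta V/(\theta^2+\omega^2)$, with $\theta,V>0$. Let $x$ solve $V\theta^{2s}Z(x)=1$, and put $c=\exp\{-(2s/\pi)\operatorname{Ti}(x)\}$. Then $\mathcal C^+(g)=V(1-c^2)$, and the unique minimizer is $cB_{\theta x}$.*

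*(b) Let $g=1$ and $\Omega^{2s+1}=\pi(2s+1)/(2s)$. Then $\mathcal C^+(g)=2s\Omega/\pi$, and the unique minimizer is $B_\Omega$.*

Inserting these values in Theorem 3.1 gives closed forms.

**Theorem 3.2.** *Assume A.1.*

*(a) In Example 1 with $d=0$,*
$$R_n^+\sim\big\{(2s+1)L^2\big\}^{\frac1{2s+1}}\Big(\frac{2sG}{\pi n}\Big)^{\frac{2s}{2s+1}},\qquad \frac{R_n^+}{R_n}\to\{2(s+1)\}^{\frac{2s}{2s+1}}.$$

*(b) In Example 2,*
$$R_n^+\sim\sigma_n^2\Big[1-\exp\Big\{-\frac{4s}\pi\operatorname{Ti}(x)\Big\}\Big],\qquad\text{where } Z(x)=\zeta .$$

Part (a) says that a real-time estimator needs $2(s+1)$ times as many observations as a retrospective one. In part (b), the optimal transfer function is $(1-c)+c(1-S_x)$. It gives weight $1-c$ to the latest observation and weight $c$ to the optimal smoother for independent errors. The next result shows that a change of shape is necessary.

**Corollary 3.1.** *(a) In Example 1 with $d\ne0$, and in Example 2, $\inf_\Omega\mathcal J_g(B_\Omega)>\mathcal C^+(g)$. Hence no one-sided filter is optimal, up to bandwidth, both for these errors and for independent errors.*

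*(b) If $g$ in A.2 is nonincreasing on $(0,\infty)$, then $\mathcal C^+(g)\le \mathcal C\big(2(s+1)g\big)$, with equality for constant $g$.*

For the feasible estimators, we use one of two additional assumptions.

**A.4.** The density $f_n=f$ is fixed, and $f(\lambda)=G|\lambda|^{-2d}\{1+O(|\lambda|^\alpha)\}$ uniformly on $[-\pi,\pi]$, for some $G>0$, $0\le d<1/2$ and $0<\alpha<1$.

**A.5.** The errors are as in Example 2, and $n^{\alpha}\le1/(1-\rho_n)\le n^{1-\alpha}$ for some $\alpha>0$.

Assumption A.4 covers all stationary invertible ARMA and ARFIMA errors with $d\ge0$.

**Theorem 3.3.** *Assume A.1, and suppose that one of the following holds:*

*(a) A.4 holds, $1\le s\le q$, and Pilot I is used;*

*(b) A.5 holds, $2\le s\le q$, and Pilot II is used.*

*Then, for every $L>0$,*
$$\sup_{m\in W(s,L)}R(\hat m^F,m)\sim R_n^+ .$$

The estimator $\hat m^F$ depends only on the data, $n$, $q$ and the choice of pilot. The benchmark $R_n^+$ is computed with $s$, $L$ and $f_n$ known. The supremum includes functions whose roughness arrives in a single late burst, about which the earlier data say nothing.

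We do not claim part (b) for $s=1$. For $d\neq0$, we have no closed form for $\mathcal C^+(g)$.

## 4 Numerical study

The values in this section come from the formulas above, not from simulation.

Under short memory, the limit of $R_n^+/R_n$ is $2.52$, $4.19$ and $5.94$ for $s=1,2,3$.

We can also compare one-sided local polynomial fits of degree $s-1$ with the optimum. Let $K$ be the equivalent kernel on $[0,1]$, and write its Laplace transform as $1-p^sB(p)$. Define the efficiency as $\mathcal C^+(1)$ divided by the minimum of $\mathcal J_1$ over dilations of $K$. It equals
$$\left[\frac{4s^2}{\pi(2s+1)\,\|B\|_\infty^{1/s}\int K^2}\right]^{2s/(2s+1)} .$$
In each row of Table 1, $B$ is the Laplace transform of a nonnegative function, so $\|B\|_\infty=B(0)$.

| $s$ | Weights | $K(u)$ | $B(0)$ | $\int K^2$ | Efficiency |
|---|---|---|---|---|---|
| 1 | uniform | $1$ | $1/2$ | $1$ | 0.90 |
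| 1 | triangular | $2(1-u)$ | $1/3$ | $4/3$ | 0.97 |
| 2 | uniform | $4-6u$ | $1/12$ | $4$ | 0.90 |
| 2 | triangular | $6(1-u)(1-2u)$ | $1/20$ | $24/5$ | 0.96 |

Table 1: *Efficiency of one-sided local polynomial kernels under short memory.*

Thus, for fixed $\rho$, no real-time procedure can improve much on the maximum risk of local linear fitting with triangular weights over $W(2,L)$.

Near the unit root the gain is larger. In Example 2, take $s=2$ and $x=1/2$, so that $\zeta=0.0151$. Then $c=0.538$, and the minimax risk is $0.711\sigma_n^2$. The filter $1-S_y$ for independent errors has limiting maximum risk
$$\sigma_n^2\Big\{2-2e^{-(4/\pi)\operatorname{Ti}(y)}+\frac{\zeta-Z(y)}{y^4}\Big\}.$$
Its minimum is about $0.875\sigma_n^2$, near $y=0.62$. Using the correlation therefore lowers the risk by about 19% beyond what the best bandwidth achieves.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line. Let $M_s$ be the density of a sum of $s$ independent uniform variables on $[0,1]$. For $t>s$,
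$$\nabla^sm_t=n^{-s}\int_0^s M_s(u)\,m^{(s)}\Big(\frac{t-u}n\Big)du. \tag{5.1}$$
The integer translates of $M_s$ sum to one. Jensen's inequality therefore gives
$$\sum_{t=s+1}^n(\nabla^sm_t)^2\le L^2n^{1-2s},\qquad m\in W(s,L). \tag{5.2}$$
If $1-H=(1-z)^sD$, Parseval's identity yields
$$\sum_t\{(Hm)_t-m_t\}^2\le\|D\|^2L^2n^{1-2s}, \tag{5.3}$$
where the sum runs over those $t$ for which the filter uses only indices in $[1,n]$.

We also need two facts about the start-up fit. For $w\ge q$, its weights are $w^{-1}P_w(j/w)$, $0\le j<w$, where $P_w$ is a polynomial of degree less than $q$. The coefficients of $P_w$ are bounded in $w$, because the normalized Gram matrices are nonsingular and converge to a nonsingular matrix. Summation by parts then gives
$$|\text{transfer function of the start-up fit}|\le C/(1+w|\lambda|). \tag{5.4}$$
In particular, its variance is at most $C\tau(w)$.

By Newton's interpolation formula, on a window of length $w$ the sequence $m_u$ is within $w^{s-1}\sum|\nabla^sm_u|$ of a polynomial of degree less than $s$. Here the sum runs over the window without its first $s$ points. The fit reproduces that polynomial. Hence, by the Cauchy–Schwarz inequality and (5.2), start-up fits with windows at most $w$ satisfy
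$$\sum_t(\text{bias at }t)^2\le Cw^{2s}L^2n^{1-2s}. \tag{5.5}$$

**Proof of Proposition 3.1.** On the unit circle,
$$|A_w|\le\min\Big(1,\frac2{w|1-z|}\Big),\qquad |1-\psi_w|\le\min\{2,(q+2)w|1-z|\}.$$
Let $N\ge\eta^{-2}$, $w=\lceil\eta^2N\rceil$ and $w'=\lceil\eta N\rceil$, so that $w/w'\le2\eta$. We have
$$\varphi=\psi_w+(1-\psi_w)\{1-(1-\psi_{w'})^q\},$$
and the factor in braces has modulus at most $2^q|\psi_{w'}|$. Therefore, with $C$ depending only on $q$,
$$|\varphi|\le1+C\eta,\qquad|\varphi|\le \frac{C_\eta}{(1+N|\lambda|)^{q+2}},\qquad|1-\varphi|\le C\min(1,\eta N|1-z|)^q. \tag{5.6}$$
These bounds and the divisibility of $Q$ by $(1-z)^q$ give (2.2).

Now take $k=s$. Then
$$1-H=(1-\varphi)+\varphi N^s(1-z)^sQ(z^{\lceil\gamma N\rceil}).$$
By (5.3) and (5.6), the squared biases for $t>\deg H$ sum to at most $nv_n\{C\eta+(1+C\eta)\|Q\|\}^2$. By (5.5), those for $t\le\deg H$ sum to at most $C\eta^2nv_n$.

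The start-up variances sum to at most $C\sum_{u\le N}\tau(u)+CC_aN\eta^{-2}\tau(N)$. This is $o(nv_n)$, by A.3 and because $\tau(N)=O(v_n)$.

For $t>\deg H$, the variance is $v_n(2\pi)^{-1}\int|H(e^{-i\omega/N})|^2g_n\,d\omega$. Let $\varphi_\eta(\omega)=\lim\varphi(e^{-i\omega/N})$. By (2.2), A.2 and dominated convergence, the upper limit of the maximum risk divided by $v_n$ is at most
$$\{C\eta+(1+C\eta)\|Q\|\}^2+C\eta^2+\frac1{2\pi}\int|\varphi_\eta|^2\,\big|1-(i\omega)^sQ(e^{-i\gamma\omega})\big|^2g\,d\omega. \tag{5.7}$$

Let $B\in H^\infty$ have $\mathcal J_g(B)<\infty$. For a small rational $b>0$, put $\gamma=b^2$ and
$$F_b(z)=B\Big(b+\frac{1-z}{b^2}\Big)\Big(\frac{1-z}{1+b^3-z}\Big)^q .$$
We have $|F_b|\le\|B\|_\infty$ on the closed unit disc. By Fatou's theorem on nontangential limits, $F_b(e^{-i\gamma\omega})\to B(i\omega)$ almost everywhere as $b\to0$. The function $F_b/(1-z)^q$ is analytic near the closed disc and has real Taylor coefficients. So there is an admissible $Q$ with $\|Q-F_b\|\le b$.

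Let $b\to0$ with $\eta$ fixed. The second bound in (5.6) permits dominated convergence in (5.7), and the first shows that the upper limit is at most $\mathcal J_g(B)+O(\eta)$. This proves the first assertion.

For the second, take $B$ with $(i\omega)^sB(i\omega)=\min(1,|\omega/\Omega|^s)$. Let $Q$ be a Fejér mean of the periodic function equal to $B(i\lambda/\gamma)$ on $[-\pi,\pi]$. It is a real Laurent polynomial with $\|Q\|\le\|B\|_\infty$. Along suitable sequences of $\gamma\to0$ and degrees, $Q(e^{-i\gamma\omega})\to B(i\omega)$ almost everywhere. Use the two-sided filter (2.1), and use the start-up fit at the $O(N)$ points at either end where the filter is not available. The bound (5.7) is unchanged, and (3.2) completes the proof. □

**Proof of Proposition 3.2.** We treat $R_n^+$. For $R_n$, replace polynomials by Laurent polynomials, condition on the whole sample, and omit the sentence on analyticity in Step 3.

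*Step 1: duality.* Fix $\delta\in(0,1)$. Put $r=\exp\{-(nN)^{-1/2}\}$, and let $P_r$ be the Poisson kernel of the disc, normalized to have mass one. Let $\mu(z)=\sum_{j<s}z^j\int_j^{j+1}M_s$, so that $\mu(1)=1$. For a probability measure $\nu$ on the circle and a real polynomial $D$, define
$$\Psi(\nu,D)=(1-\delta)L^2n^{-2s}\int P_r*|\mu D|^2\,d\nu+\frac1{2\pi}\int|1-(1-z)^sD|^2f_n\,d\lambda .$$
This function is convex in $D$. It is affine and weakly continuous in $\nu$, which ranges over a compact convex set. By the minimax theorem of Fan (1953),
$$b_n:=\max_\nu\inf_D\Psi(\nu,D)=\inf_D\max_\nu\Psi(\nu,D).$$
Choose a maximizing $\nu$. It can be taken symmetric, since $|\mu D|^2$ is even in $\lambda$.

*Step 2: a prior.* Let $U$ be a centered stationary Gaussian sequence with spectral measure $(1-\delta)L^2n^{-2s}\,\nu*P_r$. Put $m^{(s)}=n^sU_t$ on $((t-1)/n,t/n]$, and let $m(0),\dots,m^{(s-1)}(0)$ be $N(0,\sigma_0^2)$. These initial values, $U$ and the errors are mutually independent.

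The correlation of $U$ at lag $k$ is at most $r^{|k|}$ in absolute value. Hence $\int(m^{(s)})^2$ has mean $(1-\delta)L^2$ and variance at most $2L^4n^{-1}\sum_{k\in\mathbb Z}r^{2|k|}\to0$. So $p_n=P\{m\notin W(s,L)\}\to0$, and $p_n$ does not depend on $\sigma_0$. By (5.1), $\nabla^sm_t=(\mu U)_t$.

The posterior variance $e_t$ of $m_t$ given $Y_1,\dots,Y_t$ is the least mean squared error of a linear estimator. As a function of the weights, this error is a coercive quadratic function plus $\sigma_0^2$ times the squared defect in reproducing polynomials of degree less than $s$. As $\sigma_0\to\infty$, $e_t$ therefore tends to the minimum over estimators that reproduce those polynomials.

Such an estimator is $(HY)_t$ with $1-H=(1-z)^sD$, and its mean squared error is $\Psi(\nu,D)\ge b_n$. We can thus choose $\sigma_0$ so that $e_t\ge(1-\delta)b_n$ for all $t\le n$.

Let $\hat m$ be any real-time estimator and let $X$ be standard normal. Given $Y_1,\dots,Y_t$, the difference $m_t-\hat m_t$ is normal with variance $e_t$. By Anderson's inequality, for every $A>0$,
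$$E\big[(\hat m_t-m_t)^21_{\{m\in W(s,L)\}}\big]\ge E\min\{(\hat m_t-m_t)^2,Ae_t\}-Ae_tp_n\ge e_t\{E\min(X^2,A)-Ap_n\}.$$
Averaging over $t$ and letting $A\to\infty$ slowly, we obtain $R_n^+\ge(1-\delta-o(1))b_n$.

*Step 3: the limit.* It remains to show that $\liminf b_n/v_n\ge(1-\delta)\mathcal C^+(g)$. Pass to a subsequence along which $b_n/v_n$ tends to its lower limit, which we may assume finite. Choose $D_n$ with $\max_\nu\Psi(\nu,D_n)\le b_n+o(v_n)$. With $z=e^{-i\omega/N}$, put
$$B_n(\omega)=N^{-s}(\mu D_n)(z),\qquad \beta_n^2=N^{-2s}\max P_r*|\mu D_n|^2 .$$
Then
$$(1-\delta)\beta_n^2+\frac1{2\pi}\int\Big|1-\frac{N^s(1-z)^s}{\mu(z)}B_n\Big|^2g_n\,d\omega\le \frac{b_n}{v_n}+o(1). \tag{5.8}$$

Let $\Pi_y(\omega)=y/\{\pi(y^2+\omega^2)\}$. The Poisson kernel of the disc is the periodization of a kernel of this form. Hence $\Pi_y*|B_n|^2\le\beta_n^2$ on $\mathbb R$ for $y=\sqrt{N/n}$, and, by the semigroup property, for all larger $y$.

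Taking $y=1$ shows that $B_n$ is bounded in $L^2(\Pi_1)$. Along a further subsequence, $B_n\to B$ weakly in that space, $\beta_n\to\beta$, and $g_n\to g$ almost everywhere. For each $y>0$, we have $\Pi_y*B_n\to\Pi_y*B$ pointwise, and $|\Pi_y*B_n|\le\beta_n$ for large $n$. Thus $\|B\|_\infty\le\beta$. Since $(\Pi_y*B_n)(\omega)=N^{-s}(\mu D_n)(e^{-(y+i\omega)/N})$ is analytic in $y+i\omega$, Vitali's theorem gives $B\in H^\infty$. The conjugate symmetry also passes to the limit.

Let $E$ be a bounded set on which $g$ is bounded and $g_n\to g$ uniformly. The function inside the modulus in (5.8), multiplied by $\sqrt{g_n}$, converges weakly in $L^2(E)$ to $(1-(i\omega)^sB)\sqrt g$. By Egorov's theorem, such sets exhaust $\mathbb R$ up to a null set. Weak lower semicontinuity of the norm now gives $\lim b_n/v_n\ge(1-\delta)\mathcal J_g(B)$. Finally, let $\delta\to0$. □

**Proof of Proposition 3.3.** We use standard facts on outer functions and the Smirnov class; see Garnett (1981, Chapter II). For $\theta>0$, integration by parts gives
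$$\int\log\min(1,|\omega/\Omega|^s)\,\Pi_\theta(\omega)\,d\omega=-\frac{2s}\pi\operatorname{Ti}(\Omega/\theta).$$
So $S_\Omega$ is the outer function with the stated modulus. The function $B_\Omega$ is outer with boundary modulus $\min(|\omega|^{-s},\Omega^{-s})$. Hence it lies in $H^\infty$ and has norm $\Omega^{-s}$.

(a) Here $g/(2\pi)=V\Pi_\theta$. Put $\Omega=\theta x$, so that $c=S_\Omega(\theta)$ and $V\int(\Omega^{2s}-\omega^{2s})_+\Pi_\theta=1$. Let $B\in H^\infty$ have $\mathcal J_g(B)<\infty$, and put $S=p^sB$. Then
$$\|B\|_\infty^2\ge V\int|B|^2(\Omega^{2s}-\omega^{2s})_+\Pi_\theta=V\int\big(|S/S_\Omega|^2-|S|^2\big)\Pi_\theta .$$
The functions $S$ and $S/S_\Omega$ belong to the Smirnov class and to $L^2(\Pi_\theta)$. Their integrals against $\Pi_\theta$ are therefore their values at $\theta$, which are real. It follows that
$$\mathcal J_g(B)\ge V\Big\{1-2S(\theta)+\int|S/S_\Omega|^2\,\Pi_\theta\Big\}\ge V\Big\{1-2S(\theta)+\frac{S(\theta)^2}{c^2}\Big\}\ge V(1-c^2).$$
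All these inequalities are equalities for $S=cS_\Omega$.

(b) Let $g_\theta=\theta^2/(\theta^2+\omega^2)$. This has the form in (a) with $V=\theta/2$, and it increases to $1$ as $\theta\to\infty$. The corresponding value of $\theta x$ tends to the stated $\Omega$. Thus $\mathcal C^+(1)\ge\lim \mathcal C^+(g_\theta)=2s\Omega/\pi$.

For every $\Omega>0$, monotone convergence gives
$$\frac1{2\pi}\int|1-S_\Omega|^2d\omega=\lim_{\theta\to\infty}\frac\theta2\Big\{2-2S_\Omega(\theta)-\int(1-|S_\Omega|^2)\Pi_\theta\Big\}=\frac{4s^2\,\Omega}{\pi(2s+1)}. \tag{5.9}$$
At the stated $\Omega$, this gives $\mathcal J_1(B_\Omega)=2s\Omega/\pi$.

In both parts the minimizer is unique, because $\mathcal J_g$ is strictly convex when $g>0$. □

**Proof of Theorem 3.2.** The formulas for $R_n^+$ follow from Theorem 3.1 and Proposition 3.3, with $\theta=1$ and $V=1/\zeta$ in Example 2. For the ratio in (a), note that
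$$\frac1{2\pi}\int(1-|\omega/\Omega|^s)_+^2\,d\omega=\frac{2s^2\,\Omega}{\pi(s+1)(2s+1)}, \tag{5.10}$$
and that (5.9) is $2(s+1)$ times this quantity. Minimizing over $\Omega$ gives
$$\mathcal C^+(1)=\mathcal C(2s+2)=(2s+2)^{2s/(2s+1)}\mathcal C(1).\qquad\square$$

**Proof of Corollary 3.1.** (a) In Example 2, no $B_\Omega$ is optimal, by uniqueness and because $c<1$. The function $\mathcal J_g(B_\Omega)$ is continuous in $\Omega$. It tends to $\infty$ as $\Omega\to0$, and to $1/\zeta>\mathcal C^+(g)$ as $\Omega\to\infty$. The claim follows.

In Example 1, $\mathcal J_g(B_\Omega)=\Omega^{-2s}+C\Omega^{1-2d}$ attains its minimum. So it suffices to improve on each $B_\Omega$. Consider $B_\Omega(1+\epsilon h_T)$, where $\epsilon$ is real and $h_T(p)=(p/T)(1+p/T)^{-2}$.

Since $\|B_\Omega h_T\|_\infty\le C/T$, the first term of (3.1) changes by at most $C|\epsilon|/T+O(\epsilon^2)$. The second changes by $-\epsilon I_T/\pi+O(\epsilon^2)$, where
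$$I_T=\operatorname{Re}\int\overline{(1-S_\Omega)}\,S_\Omega\,h_T\,|\omega|^{-2d}d\omega .$$
By (3.3),
$$\overline{(1-S_\Omega)}\,S_\Omega=-\frac{2s\Omega}{\pi i\omega}+O\Big(\frac1{|\omega|(1+|\omega|)}\Big).$$
Substituting $\omega=Tu$ and using dominated convergence, we find that, as $T\to\infty$,
$$T^{2d}I_T\to-\frac{4s\Omega}\pi\int_0^\infty\frac{u^{-2d}(1-u^2)}{(1+u^2)^2}du=-\frac{4s\Omega}\pi\int_0^1\frac{(u^{-2d}-u^{2d})(1-u^2)}{(1+u^2)^2}du\ne0 .$$
Because $1/T=o(T^{-2d})$, a large $T$ and a small $\epsilon$ of suitable sign lower $\mathcal J_g$. The last sentence of (a) follows from the uniqueness in Proposition 3.3(b).

(b) The function $g$ is a mixture of indicators of symmetric intervals. By scaling, it suffices to prove that, for all $b>0$,
$$\int_0^b|1-S_1|^2d\omega\le2(s+1)\int_0^b(1-\omega^s)_+^2d\omega .$$
For $b\ge1$, this follows from (5.9) and (5.10).

On $[0,1]$ we have $|1-S_1|^2\le M(\omega)$, where $M=(1+\omega^s)^2$ for $s\ge2$ and $M=1+\omega^2$ for $s=1$. For the latter bound, the identity $\operatorname{Ti}(p)-\operatorname{Ti}(1/p)=\frac\pi2\log p$ gives
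$$\arg S_1(i\omega)=\frac\pi2-\frac2\pi\sum_{k\ge0}\frac{\omega^{2k+1}}{(2k+1)^2}\in\Big[\frac\pi4,\frac\pi2\Big].$$
In both cases, $\int_0^1M\le4s^2/(2s+1)$. The decreasing function $2(s+1)(1-\omega^s)^2-M$ thus has a nonnegative integral over $[0,1]$, and hence over every $[0,b]$ with $b\le1$. Equality for constant $g$ follows by scaling from the proof of Theorem 3.2. □

**Proof of Theorem 3.3.** Only the upper bound is needed. We write $x\lesssim y$ if $x\le l^Cy$ for some $C$, and $x\ll y$ if $x/y=O(l^{-K})$ for every $K$. All bounds hold for large $n$, uniformly in $m\in W(s,L)$ and in the indices.

Let $N$ and $v_n$ be as in Example 1 or 2. Let $\Sigma$ be the covariance matrix of the errors and $\Gamma$ its operator norm. Put $V_j=n\tau(N_j)$, which is nonincreasing in $j$.

A centered linear or quadratic form in Gaussian variables exceeds $l^2$ standard deviations with probability at most $Ce^{-l^2/C}$. Only polynomially many such forms occur below, all with deterministic coefficients. Let $\mathcal E$ be the event that none exceeds this bound. Then $P(\mathcal E^c)=O(n^{-K})$ for every $K$. We work on $\mathcal E$ until Step 5.

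*Step 1: the pilots.* We show that
$$\Gamma\ll V_J,\qquad\int\frac{|\hat f-f_n|}{1+N_j^2\lambda^2}\,d\lambda\ll\tau(N_j), \tag{5.11}$$
and that the expected loss over $t\le n_0$ is $o(nv_n)$. We use the fact that the squared norm of a centered Gaussian vector has variance at most twice the product of the operator norm and the trace of its covariance matrix.

In case (a), splitting the spectrum at $|\lambda|=1/n$ gives $\Gamma\le Cn^{2d}$. On the other hand, $V_J\ge C^{-1}n^{2d}e^{(1-2d)\sqrt l}$. This proves the first relation in (5.11).

For $w\asymp n^{1/4}$, the filtered errors in $T_w$ have variance $Gw^{2d-1}\{\kappa(d)+O(w^{-\alpha})\}$ and spectral density at most $Cw^{2d}$. Their average square therefore has relative standard deviation $O(\sqrt{w/n_0})$. By (5.2), the filtered trend has average square at most $Cw^{2s}n^{1-2s}/n_0\le C/n$.

Hence $T_w=G\kappa(d)w^{2d-1}\{1+O(n^{-b})\}$ for some $b>0$, and the same holds at $2w$. So $d$ and $G$ are estimated with error $O(l\,n^{-b})$. We also have
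$$\big||\lambda|^{-2\hat d}-|\lambda|^{-2d}\big|\le2|\hat d-d|\,\big|\log|\lambda|\big|\,\big(|\lambda|^{-2\hat d}+|\lambda|^{-2d}\big).$$
Thus the integral in (5.11) is $\lesssim(n^{-b}+N_j^{-\alpha})N_j^{2d-1}\ll\tau(N_j)$. By (5.4) and (5.5), the expected loss over $t\le n_0$ is $\lesssim n^{2d}\ll nv_n$.

In case (b), write $\sigma=\sigma_n$ and $\theta=-\log\rho_n$. Then $\Gamma\le C\sigma^2/\theta$ and $\tau(w)\asymp\sigma^2\min\{1,1/(w\theta)\}$, so $\Gamma\ll V_J$.

Let $x=w\theta\le1$. The filtered errors in $T_w$ have spectral density at most $C\sigma^2\theta w^2$, and variance
$$\frac{\sigma^2}\pi\int|2\sin(u/2)|^{2q}\frac{x}{x^2+u^2}\,du=\sigma^2x\{\kappa_1-\kappa_2x^2+O(x^3)\}.$$
By (5.2), the filtered trend has average square at most $Cl\sigma^2x^{2s}\le Cl\sigma^2x^4$. This is where $s\ge2$ is used. The quadratic noise term and the cross term in $T_w$ have standard deviations $\lesssim\sigma^2x(n\theta)^{-1/2}$. Therefore
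$$T_w=\sigma^2x\{\kappa_1-\kappa_2x^2+O(lx^3+n^{-\alpha/3})\}.$$
For $x\le l^{-2}$, it follows that $\varrho_w=3(\kappa_2/\kappa_1)x^2+O(lx^3+n^{-\alpha/3})$.

The selected $w$ thus has $x\asymp e^{-\sqrt l/2}$, and the relative errors of $\hat\theta$ and $\hat\sigma^2$ are $O(le^{-\sqrt l/2})$. The logarithm of $f_n=\sigma^2\sinh\theta/(\cosh\theta-\cos\lambda)$ has a bounded derivative with respect to $\log\theta$. So $\sup|\hat f/f_n-1|\ll1$, which gives (5.11). The expected loss over $t\le n_0$ is $n_0\sigma^2=o(nv_n)$.

In both cases, (5.11) implies that $\hat V_j/V_j\to1$ uniformly.

*Step 2: a good candidate stays active.* It suffices to argue along subsequences on which $N'/N$ converges, where $N'$ is the largest power of two not exceeding $N$. Then A.2 and A.3 also hold for $N'$, with a rescaled $g$. Fix $\delta>0$. By Proposition 3.1 and Theorem 3.1, for some fixed shape $a$ the estimator $\hat m^{a,N'}$ has maximum risk at most $(1+\delta)R_n^+$ for large $n$. It is eventually a candidate, say number $j_*$, and $V_{j_*}\asymp nv_n$.

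Write $\hat m^j-m=b^j+e^j$, where $b^j$ is the bias and $e^j$ is linear in the errors. Let $|\cdot|_t$ be the Euclidean norm of the first $t$ coordinates.

A start-up fit with window $w$ has variance at most $C\Gamma/w$. The start-up variances of a candidate therefore sum to $\lesssim\Gamma$. By (2.2), (5.3), (5.5) and (5.11),
$$E|e^j|_n^2\le Cl^2V_j,\qquad |e^j|^2_n\le Cl^4V_j\ \text{ on }\mathcal E,\qquad|b^j|_n^2\le Cl^2nL^2(N_j/n)^{2s}. \tag{5.12}$$
For $i\le j_*$, the last bound is at most $Cl^2V_i$. Hence $|\hat m^{j_*}-\hat m^i|_n^2\le Cl^4V_i\le l^5\hat V_i$, and so $j_*\in\mathcal A_n$.

*Step 3: accuracy of the scores.* Let $\Lambda_t(j)=|\hat m^j-m|_t^2$ be the true cumulative loss. Then
$$\hat\Lambda_t(j)=\Lambda_t(j)+|\varepsilon|_t^2-2\xi_t(j),\qquad \xi_t(j)=\sum_{u\le t}\varepsilon_ub_u^j+\Big(\sum_{u\le t}\varepsilon_ue_u^j-t\hat\chi_j\Big).$$
We claim that
$$|\xi_t(j)-\xi_t(i)|\ll V_i\qquad\text{whenever } i<j\text{ and }j\in\mathcal A_t. \tag{5.13}$$

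For such $i$ and $j$, (2.3) and (5.12) give $|b^j-b^i|_t^2\lesssim V_i$. The difference of the linear terms is thus at most $l^2\Gamma^{1/2}|b^j-b^i|_t\lesssim(\Gamma V_i)^{1/2}\ll V_i$.

The quadratic term has the form $\varepsilon^{\mathsf T}A\varepsilon$, where $A\varepsilon=(e_1^j,\dots,e_t^j,0,\dots,0)^{\mathsf T}$. Its variance is at most
$$2\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm HS}^2\le2\Gamma\,E|e^j|^2_n.$$
So it is within $\ll V_j$ of its mean.

For $u>\deg H_j$, we have $E\varepsilon_ue_u^j=\chi_j:=(2\pi)^{-1}\int H_jf_n$. By (2.2) and (5.11), $n|\hat\chi_j-\chi_j|\ll V_j$.

It remains to bound the start-up part of the mean. Testing $\Sigma$ on vectors that are constant on an initial block and zero elsewhere gives $\int_{|\lambda|\le y}f_n\le C\Gamma y$ for $y\ge1/n$. Hence
$$\int \frac{f_n(\lambda)}{1+w|\lambda|}\,d\lambda\le \frac{Cl\,\Gamma}w,\qquad w\le n.$$
By (2.2) and (5.4), it follows that $\sum_{u\le\deg H_j}(|E\varepsilon_ue_u^j|+|\chi_j|)\lesssim\Gamma\ll V_j$.

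The same bounds hold for $i$, and $V_j\le V_i$. This proves (5.13).

*Step 4: the weights.* The function $\Phi_{\mathcal A}$ is concave and nondecreasing, and adding a constant to every coordinate adds that constant to its value. It satisfies $\Phi_{\mathcal A}(x)\le x_j+\hat V_j/l$ for $j\in\mathcal A$. Removing $j$ from $\mathcal A$ amounts to letting $x_j\to\infty$, and so cannot decrease it.

At $x=0$, each update (2.4) lowers $\min(\Phi,0)$ by at most $\Theta_je^{-l^2}$. Since $V_1\le n^2V_{j_*}$, it follows that $\Phi_{\mathcal A_0}(0)\ge-o(nv_n)$, where $\mathcal A_0=\{1,\dots,J\}$.

Consider the ideal weights $\pi_t=\operatorname{grad}\Phi_{\mathcal A_t}(\Lambda_t)$. Concavity and the inclusion $\mathcal A_t\subset\mathcal A_{t-1}$ give
$$\pi_t\cdot(\Lambda_t-\Lambda_{t-1})\le\Phi_{\mathcal A_t}(\Lambda_t)-\Phi_{\mathcal A_t}(\Lambda_{t-1})\le\Phi_{\mathcal A_t}(\Lambda_t)-\Phi_{\mathcal A_{t-1}}(\Lambda_{t-1}).$$
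This is a form of the "be the leader" inequality of Kalai and Vempala (2005), and it needs no bound on the individual losses. Summing over $t$ and using $j_*\in\mathcal A_n$, we get
$$\sum_{t=1}^n\sum_j\pi_t(j)(\hat m^j_t-m_t)^2\le\Lambda_n(j_*)+o(nv_n). \tag{5.14}$$

By the chain rule, each nonzero weight is a product of at most $J$ factors of the form $(1+e^{\pm y_i})^{-1}$, where
$$y_i=\frac{x_i+\hat V_i/l-\Phi_{\mathcal A_t\cap(i,J]}(x)}{\Theta_i}$$
and $i$ runs over the active indices other than the largest.

Replace $x=\Lambda_t$ by $x=\hat\Lambda_t$. By monotonicity and the translation property, $y_i$ changes by at most
$$\frac2{\Theta_i}\max_{j\in\mathcal A_t,\ j>i}|\xi_t(j)-\xi_t(i)|.$$
By (5.13), this is at most $l^{-3}$. The function $\log(1+e^y)$ is 1-Lipschitz, and $J\le2l^2$. Therefore
$$\hat\pi_t(j)\le e^{2/l}\pi_t(j)\qquad\text{for all } t,j. \tag{5.15}$$

*Step 5: conclusion.* Convexity of the square, (5.14) and (5.15) give, on $\mathcal E$,
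$$\sum_{t>n_0}(\hat m^F_t-m_t)^2\le e^{2/l}\{\Lambda_n(j_*)+o(nv_n)\}.$$
On $\mathcal E^c$, the left side is at most $\sum_j\Lambda_n(j)$. By (5.12) and normality, the second moment of this sum is at most $n^C(nv_n)^2$. So $\mathcal E^c$ contributes $o(nv_n)$ to the expectation.

Adding the initial period from Step 1, we obtain
$$\sup_{m\in W(s,L)}R(\hat m^F,m)\le(1+\delta+o(1))R_n^+ .$$
Since $\delta$ is arbitrary, the theorem follows. □

## References

BABY, D. and WANG, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. *Advances in Neural Information Processing Systems*, 32.

CARON PARTE, E., DEDECKER, J., and MICHEL, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

CHENG, M.-Y., FAN, J., and MARRON, J. S. (1997). On automatic boundary corrections. *Annals of Statistics*, 25:1691–1708.

DUNCAN, T. E. (1970). On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19:215–220.

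EFROMOVICH, S. and PINSKER, M. S. (1984). A learning algorithm for nonparametric filtering. *Automation and Remote Control*, 45:1434–1440.

FAN, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Annals of Statistics*, 21:196–216.

FAN, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47.

FOSTER, D. J., KALE, S., MOHRI, M., and SRIDHARAN, K. (2017). Parameter-free online learning via model selection. *Advances in Neural Information Processing Systems*, 30.

GARNETT, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.

GOLUBEV, G. K. and PINSKER, M. S. (1983). Minimax extrapolation of sequences. *Problems of Information Transmission*, 19(4).

GOLUBEV, G. K. and PINSKER, M. S. (1984). Minimax extrapolation of functions. *Problems of Information Transmission*, 20(2).

ISTAS, J. and LANG, G. (1997). Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré, B*, 33:407–436.

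KALAI, A. and VEMPALA, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307.

KHASMINSKII, R. and LIPTSER, R. (2002). On-line estimation of a smooth regression function. *Theory of Probability and its Applications*, 47(3).

KRIVOBOKOVA, T., SERRA, P., ROSALES, F., and KLOCKMANN, K. (2018). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52:3396–3410.

NO, A. and WEISSMAN, T. (2014). Minimax filtering regret via relations between information and estimation. *IEEE Transactions on Information Theory*, 60:4832–4847.

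NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Annals of Statistics*, 13:984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133.

SNYDERS, J. (1972). Error expressions for optimal linear filtering of stationary processes. *IEEE Transactions on Information Theory*, 18:574–582.

VASTOLA, K. S. and POOR, H. V. (1984). Robust Wiener–Kolmogorov theory. *IEEE Transactions on Information Theory*, 30:316–327.

VILAR FERNÁNDEZ, J. M. and FRANCISCO FERNÁNDEZ, M. (2002). Local polynomial regression smoothers with AR-error structure. *Test*, 11:439–464.

XIAO, Z., LINTON, O. B., CARROLL, R. J., and MAMMEN, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *Journal of the American Statistical Association*, 98:980–992.

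YOVITS, M. C. and JACKSON, J. L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4:193–199.
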